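# Tight approximation bounds for influence maximization in the prefix excluding arborescence model

Claude

*Autonomous unpublished manuscript*

**Abstract** The PMIA algorithm of Wang, Chen and Wang (2012) selects $k$ seeds by greedily maximizing a surrogate for the influence spread. The surrogate reroutes influence paths around earlier seeds and discards paths of probability below a threshold $\theta$. It was claimed to be sequence submodular, giving PMIA the ratio $1-1/e$ for this objective. In this article we refute the claim and determine what can replace it. Let $R=(1-(1-\theta)^k)/\theta$. We show that (a) the worst-case ratio of PMIA for its own objective lies between $(1-e^{-R})/R$ and $1/R$, and is at least $1/\sqrt n$ on graphs with $n$ nodes; (b) unless P = NP, no polynomial-time algorithm improves on $1/\sqrt n$ by more than a constant factor when $\theta$ is part of the input; and (c) for every fixed $\theta\le 1/2$, no constant ratio above $\theta$ is achievable unless P = NP. For every fixed $p$ and $\theta\le p^8$, the ratio $\theta/p^8$ is NP-hard to achieve even on undirected graphs in which all edges have probability $p$. The factor $1-1/e$ does hold when PMIA is compared with the optimum of the basic model, which has no rerouting.

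**Keywords** Influence maximization · Maximum influence arborescence · Sequence submodularity · Hardness of approximation

## 1 Introduction

Suppose that a firm can give its product to $k$ members of a social network, and hopes that their recommendations will reach as many others as possible. Kempe et al. (2003) formalized this as *influence maximization*. In their independent cascade (IC) model, each edge transmits influence independently with a given probability. The goal is to choose $k$ *seeds* that maximize the expected number of nodes reached, called the *influence spread*.

The spread is #P-hard to compute, so Wang et al. (2012) replace it by surrogates that can be evaluated on trees. In their *maximum influence arborescence* (MIA) model, a seed influences a node only along the most probable path, and only if that path has probability at least $\theta$. A seed is then wasted whenever its path meets another seed. They offer two remedies. In the first, which we call the *seed excluding* model, the path of each seed avoids all other seeds. In the second, the *prefix excluding* (PMIA) model, it avoids the seeds chosen earlier.

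The greedy algorithm for the PMIA model is the one used in their experiments, and it became a standard baseline. Their Theorem 5, stated without proof, asserts that the PMIA spread is sequence submodular and prefix monotone, and hence that the algorithm achieves $1-1/e$ of the PMIA optimum. Their online certificates of solution quality rest on the same two properties.

We ask how well the PMIA spread can really be maximized. The answer is very different from $1-1/e$, because a seed in this model has two roles. It is a source of influence, and it is also a deleted node that changes the paths of other seeds.

### 1.1 Our contribution

Throughout the article, let
$$R=R(k,\theta)=\sum_{i=0}^{k-1}(1-\theta)^i=\frac{1-(1-\theta)^k}{\theta}.$$
We have $1\le R\le\min\{k,1/\theta\}$ and $R=\Theta(\min\{k,1/\theta\})$.

We first show that both asserted properties fail on graphs with four nodes (Theorem 1). We then place the worst-case ratio of the PMIA algorithm between $(1-e^{-R})/R$ and $1/R$ (Theorem 2). For $k=50$ and $\theta=1/320$, values used by Wang et al. (2012), the ratio is about 2.2% rather than 63%. On the same examples, the online bound certifies a ratio close to 100%. Both the factor $1-1/e$ and the online bound become valid if the benchmark is changed to the MIA optimum (Theorem 3).

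Our main result is that a different algorithm cannot restore the guarantee. The following statements assume P ≠ NP and hold for both the PMIA and the seed excluding model.

- When $\theta$ is part of the input, the best polynomial-time ratio on graphs with $n$ nodes is $\Theta(1/\sqrt n)$, with no logarithmic or $n^{o(1)}$ gap (Theorem 4).
- For thresholds between $k^{-O(1)}$ and $1/2$, the best ratio as $k$ grows is $\Theta(1/R)$. It is at most $(1+\xi)/R$, for every $\xi>0$, if $k\theta\to\infty$ or if the Unique Games Conjecture holds (Theorem 5). For example, with $\theta=1/320$ and unrestricted $k$, guaranteeing 0.32% of the optimum is NP-hard.
- On undirected graphs with one fixed probability $p$ on all edges, the best ratio for fixed $\theta\le p^8$ is still $\Theta(\theta)$, with constants depending on $p$ (Theorem 6).

The two rerouting spreads lie pointwise between the MIA spread and the IC spread, and each of those can be maximized within $1-1/e-\xi$. So moving the surrogate closer to the true spread makes it much harder to optimize than either. All of our bounds concern the surrogate objectives. They do not contradict the reported empirical performance of PMIA.

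### 1.2 Related work

Kempe et al. (2003) obtain the ratio $1-1/e-\xi$ for the IC model from the greedy analysis of Nemhauser et al. (1978). Borgs et al. (2014) make this guarantee scalable by reverse sampling. Seddighin (2026) and Zhang (2026) give recent improvements in running time.

The MIA and PMIA models first appear in Chen et al. (2010). For the MIA model, Wang et al. (2012) show that the ratio $1-1/e$ is achievable and optimal, and our results leave this intact. They take sequence submodularity from Streeter and Golovin (2007), and their online bound follows Leskovec et al. (2007). We dispute only the application of these tools to the PMIA spread. We know of no earlier counterexample, and of no hardness result beyond $1-1/e$ for either rerouting model.

Polynomial inapproximability is known when the activation rule of a node is itself not submodular (Kempe et al. 2003; Schoenebeck and Tao 2017). In our setting every node follows the IC rule, and the hardness comes from path selection alone. Comparing a non-submodular spread with submodular bounds, as we do in Sect. 3, is in the spirit of the sandwich method of Lu et al. (2015).

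Our reductions start from length-bounded node cuts. Baier et al. (2010) prove constant-factor hardness for this problem from vertex cover, and our Lemma 4 is a variant of their idea. Lee (2017) proves hardness for every constant under the Unique Games Conjecture (UGC) of Khot (2002). A proof of the conjecture has been announced (OpenAI 2026), but we keep it as an explicit hypothesis in the one statement that needs it. Our Lemma 5 interleaves two standard ways of hitting a dense set, expander walks and expander neighborhoods; see Goldreich (2011).

*Paper organization.* Section 2 defines the models and compares them. Section 3 analyzes the greedy algorithm and the online bound. Section 4 proves the hardness results. Section 5 lists open questions.

## 2 Arborescence models and greedy algorithm

Let $G=(V,E)$ be a directed graph with $n$ nodes and probabilities $pp:E\to(0,1]$, and let $\theta\in(0,1]$. Each edge $e$ is *live* independently with probability $pp(e)$. A path $P$ is live if all its edges are, which happens with probability $pp(P)=\prod_{e\in P}pp(e)$. We call $P$ *heavy* if $pp(P)\ge\theta$. The IC spread $\sigma_I(S)$ is the expected number of nodes reachable from $S$ by live paths.

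For $B\subseteq V$, let $MIP_B(u,v)$ be the most probable, or *best*, path from $u$ to $v$ in $G-B$, if there is one. Ties are broken by one consistent rule, such as a fixed infinitesimal perturbation of the probabilities. Thus:

- (C1) a subpath of a best path is a best path;
- (C2) a best path remains best when nodes outside it are deleted.

Our constructions compare paths by strict inequalities, so they work for every such rule.

**Definition 1** (Three models) Let $S=\langle s_1,\dots,s_m\rangle$ be a sequence of distinct seeds, and let $v\notin S$. We define three families of paths.

- $\mathcal P_M(S,v)$ consists of the heavy paths among the $MIP_\emptyset(s_i,v)$.
- $\mathcal P_P(S,v)$ consists of the heavy paths among the $MIP_{\{s_1,\dots,s_{i-1}\}}(s_i,v)$ that contain no seed $s_j$ with $j>i$.
- $\mathcal P_X(S,v)$ consists of the heavy paths among the $MIP_{S\setminus\{s_i\}}(s_i,v)$.

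For $*\in\{M,P,X\}$, let $ap_*(v,S)$ be the probability that some path of $\mathcal P_*(S,v)$ is live. For $v\in S$, let $ap_*(v,S)=1$. The spread is $\sigma_*(S)=\sum_{v\in V}ap_*(v,S)$, and $\mathrm{OPT}_*$ is its maximum over sequences of $k\le n$ seeds.

These are the MIA, PMIA and seed excluding models of Wang et al. (2012, Sects. 3.1 and 3.3), written in terms of live edges. Each family forms an in-arborescence, on which their recursion computes exactly the probability above. The paths dropped for containing a later seed are those of their *ineffective seeds*.

Write $\oplus$ for concatenation, and let $d_u(S)=\sigma_P(S\oplus u)-\sigma_P(S)$ for $u\notin S$. The PMIA algorithm starts from the empty sequence and, $k$ times, appends a node of largest gain $d_u(S)$. We denote its output by $S^g$. An algorithm *achieves ratio* $\alpha$ for $\sigma_*$ if it always returns $k$ seeds $S$ with $\sigma_*(S)\ge\alpha\,\mathrm{OPT}_*$.

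Let $w(u,v)=pp(MIP_\emptyset(u,v))$ if this path exists and is heavy, and let $w(u,v)=0$ otherwise. In particular, $w(v,v)=1$.

**Lemma 1** *For every nonempty $S$ and every $v$,*
$$\max_{u\in S}w(u,v)\le ap_M(v,S)\le ap_P(v,S)\le ap_X(v,S)\le 1-\prod_{u\in S}(1-w(u,v)).$$
*Moreover, $\sigma_M\le\sigma_P\le\sigma_X\le\sigma_I$.*

*Proof* If $v\in S$, all five terms equal 1. Let $v\notin S$. The first inequality is immediate.

For the second, take a path of $\mathcal P_M(S,v)$ and consider its suffix from the last seed on it. The suffix is heavy and contains no other seed, so it lies in $\mathcal P_P(S,v)$ by (C1) and (C2). It is live whenever the whole path is.

For the third, a path of $\mathcal P_P(S,v)$ contains no seed except its first node, so it lies in $\mathcal P_X(S,v)$ by (C2).

For the fourth, the path of a seed $u$ in $\mathcal P_X(S,v)$ has probability at most $w(u,v)$. The events that these paths fail to be live are decreasing, so they are positively correlated (Harris 1960).

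Finally, $\sigma_X\le\sigma_I$ because every path of $\mathcal P_X(S,v)$ leads from $S$ to $v$ in $G$. □

Fix $S$ and $v\notin S$. Let $\mathcal E$ be the event that some path of $\mathcal P_P(S,v)$ is live. For $u\notin S$, let $\mathcal E_u$ be the event that $MIP_S(u,v)$ exists, is heavy and is live. The event $\mathcal E_v$ always occurs.

**Lemma 2** *We have $ap_P(v,S\oplus u)=\Pr[\mathcal E\cup\mathcal E_u]$. In particular, appending a seed never decreases $ap_P(v,\cdot)$.*

*Proof* This is clear for $u=v$. Otherwise, appending $u$ removes from $\mathcal P_P(S,v)$ the paths through $u$, and adds $MIP_S(u,v)$ if it is heavy. The suffix from $u$ of a removed path is heavy and avoids $S$, so it equals $MIP_S(u,v)$ by (C1) and (C2). Hence $\mathcal E_u$ occurs whenever a removed path is live. □

## 3 The greedy algorithm in the PMIA model

### 3.1 Failure of sequence submodularity

Following Wang et al. (2012), a function $f$ on sequences is *sequence submodular* if
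$$f(S_1\oplus S_2\oplus u)-f(S_1\oplus S_2)\le f(S_1\oplus u)-f(S_1)$$
always holds. It is *prefix monotone* if $f(S_1)\le f(S_2\oplus S_1)$ always holds.

For $\theta<\varepsilon<1$, let $F(m,N)$ be the graph with *sources* $a_1,\dots,a_m$, one *hub* $z$, and $N$ *targets*. For each $i$ and each target $v$, it has edges with
$$pp(a_i,z)=1,\qquad pp(z,v)=\varepsilon,\qquad pp(a_i,v)=\theta.$$
All sources prefer the route through $z$, so they share the edge $(z,v)$. Once $z$ is a seed, later sources use their own direct edges, which are independent.

**Theorem 1** *For every $\theta\in(0,1)$, the function $\sigma_P$ is neither sequence submodular nor prefix monotone. Each property fails on an acyclic graph with four nodes.*

*Proof* In $F(2,1)$ we have
$$\sigma_P\langle a_1\rangle=\sigma_P\langle a_1,z\rangle=2+\varepsilon,\qquad \sigma_P\langle a_1,a_2\rangle=3+\varepsilon,$$
$$\sigma_P\langle a_1,z,a_2\rangle=3+\varepsilon+(1-\varepsilon)\theta.$$
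So appending $z$ to $\langle a_1\rangle$ strictly increases the gain of $a_2$.

Next, add to $F(1,1)$ a node $b$ and an edge $(b,a_1)$ of probability 1. Then $\sigma_P\langle z,b\rangle=3+\varepsilon+(1-\varepsilon)\theta$. In the sequence $\langle a_1,z,b\rangle$, the path from $a_1$ to the target contains the later seed $z$, and $b$ has no path avoiding $a_1$. Hence $\sigma_P\langle a_1,z,b\rangle=3+\varepsilon$, which is smaller. □

### 3.2 The approximation ratio

The following inequalities take the place of submodularity.

**Lemma 3** *For every seed sequence $S$ and every set $T$ of $k$ nodes,*
$$\sigma_X(T)\le R\,\sigma_P(S)+\sum_{u\in T\setminus S}d_u(S),\tag{3.1}$$
$$\sigma_M(T)\le \sigma_P(S)+\sum_{u\in T\setminus S}d_u(S).\tag{3.2}$$

*Proof* We prove both inequalities for the contribution of one node $v$ and then sum over $v$. The case $v\in S$ is trivial, so let $v\notin S$. Put $x=ap_P(v,S)$. Let $g_u=ap_P(v,S\oplus u)-x$ for $u\notin S$, and $g_u=0$ for $u\in S$.

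For (3.1), let $y_u=\max\{x,w(u,v)\}$. Lemmas 1 and 2 give $g_u\ge y_u-x$ for every $u$. The function $1-\prod_u(1-y_u)$ is nondecreasing and 1-Lipschitz in each variable on $[0,1]^k$. By Lemma 1,
$$ap_X(v,T)\le 1-\prod_{u\in T}(1-y_u)\le 1-(1-x)^k+\sum_{u\in T}g_u.$$
All paths of $\mathcal P_P(S,v)$ are heavy, so either $x=0$ or $x\ge\theta$. In both cases,
$$1-(1-x)^k=x\sum_{i=0}^{k-1}(1-x)^i\le Rx.$$

For (3.2), if $v\in T$ then $x+g_v=1$ and we are done. Otherwise, suppose that a path of $\mathcal P_M(T,v)$ is live, and let $u$ be its last node in $S\cup T$. The suffix from $u$ is best in $G$, heavy and live, and it contains no further node of $S$. By (C2), $\mathcal E$ occurs if $u\in S$, and $\mathcal E_u$ occurs if $u\notin S$. Lemma 2 now gives
$$ap_M(v,T)\le\Pr[\mathcal E]+\sum_{u\in T\setminus S}\Pr[\mathcal E_u\setminus\mathcal E]=x+\sum_{u\in T}g_u.\qquad\square$$

**Theorem 2** *On every graph,*
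$$\frac{\sigma_P(S^g)}{\mathrm{OPT}_X}\ge\frac{1-(1-R/k)^k}{R}\ge\frac{1-e^{-R}}{R}\qquad\text{and}\qquad\frac{\sigma_P(S^g)}{\mathrm{OPT}_X}\ge\frac1{\sqrt n}.$$
*Hence the PMIA algorithm achieves these ratios for both $\sigma_P$ and $\sigma_X$. Conversely, for all $k\ge1$, $\theta\in(0,1)$ and $\xi>0$, there is an acyclic graph on which $\sigma_P(S^g)\le(1/R+\xi)\,\mathrm{OPT}_P$.*

*Proof* Let $S^{(i)}$ consist of the first $i$ greedy seeds, and put $\Delta_i=\mathrm{OPT}_X-R\,\sigma_P(S^{(i)})$. All gains are nonnegative, so (3.1) shows that the next seed gains at least $\Delta_i/k$. Thus $\Delta_{i+1}\le(1-R/k)\Delta_i$. Since $R\le k$, we obtain $\Delta_k\le(1-R/k)^k\,\mathrm{OPT}_X$, which is the first bound.

As $(1-R/k)^k\le1-R/k$, the first bound implies $\sigma_P(S^g)\ge\mathrm{OPT}_X/k$. We also have $\sigma_P(S^g)\ge k\ge(k/n)\,\mathrm{OPT}_X$. The second bound follows from $\max\{1/k,k/n\}\ge1/\sqrt n$.

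For the converse, use $F(k,N)$. In the first round a source gains $2+N\varepsilon$, the hub gains $1+N\varepsilon$, and a target gains 1. When the current sequence is nonempty and consists of sources, a new source gains 1, the hub gains 0, and a target gains $1-\varepsilon$. So the algorithm selects the $k$ sources, and
$$\sigma_P(S^g)=k+1+N\varepsilon.$$
The sequence $\langle z,a_1,\dots,a_{k-1}\rangle$ reaches each target by $k$ distinct edges, each of probability at least $\theta$. Hence $\mathrm{OPT}_P\ge N(1-(1-\theta)^k)=N\theta R$. Now take $\varepsilon$ close to $\theta$ and $N$ large. □

### 3.3 Online bounds

Let $\Lambda(S)$ be the sum of the $k$ largest gains $d_u(S)$, or of all gains if fewer than $k$ nodes remain. Applied to $\sigma_P$, the online bound of Wang et al. (2012) would say that $\mathrm{OPT}_P\le\sigma_P(S)+\Lambda(S)$.

In $F(k,N)$ we have $\Lambda(S^g)\le k$. As $N$ grows, the bound therefore certifies a ratio tending to 1, while the true ratio can be arbitrarily close to $1/R$. The valid statements are as follows.

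**Theorem 3** *For every seed sequence $S$,*
$$\mathrm{OPT}_P\le R\,\sigma_P(S)+\Lambda(S)\qquad\text{and}\qquad\mathrm{OPT}_M\le\sigma_P(S)+\Lambda(S).$$
*For $\theta<1$, the coefficient $R$ cannot be reduced. Moreover, $\sigma_P(S^g)\ge(1-1/e)\,\mathrm{OPT}_M$.*

*Proof* The two inequalities follow from Lemmas 1 and 3. The graphs $F(k,N)$ show that $R$ is optimal. For the last claim, repeat the recursion in the proof of Theorem 2 with $\Delta_i=\mathrm{OPT}_M-\sigma_P(S^{(i)})$, using (3.2). It gives $\Delta_k\le(1-1/k)^k\,\mathrm{OPT}_M$. □

## 4 Hardness of approximation

In $F(k,N)$, a better algorithm would simply seed the hub. To defeat all algorithms, we place a hard cut problem between the sources and the hub. The sources then use their direct edges only if the seeds destroy every short route to the hub.

It remains to protect the hub itself. We can afford only $O(k)$ hubs, because each contributes to the spread, so an algorithm can seed a constant fraction of them. We therefore give each target its own ranking of all hubs, and arrange that paths merge at the first hub in the ranking that is not a seed.

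### 4.1 Length-bounded cuts

**Definition 2** (Cut instance) A *cut instance* consists of a directed graph $H$ with positive integer edge lengths, terminals $s,t$, and an integer $\ell$. No edge enters $s$, leaves $t$, or joins $s$ to $t$. The other nodes are *inner* and form the set $I$. An $s$–$t$ path is *short* if its length is less than $\ell$. A *cut* is a subset of $I$ that meets every short path.

**Lemma 4** *Given a cut instance with $\ell=7$ and an integer $k\ge|I|/2$, it is NP-hard to distinguish between the following cases:*

- *(yes) there is a cut $C$ with $|C|\le0.95k$, and no edge joins two nodes of $I\setminus C$;*
- *(no) every cut has more than $k$ nodes.*

*Proof* Håstad (2001) shows, in proving the factor $7/6$ for vertex cover, that the following is NP-hard for every $\xi>0$: given a graph with $h$ vertices and vertex cover number $\tau$, distinguish $\tau\le(3/4+\xi)h$ from $\tau\ge(7/8-\xi)h$.

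For each vertex $u$ of such a graph, create inner nodes $u^1,u^2,u^3$. Add the edges $(s,u^1)$, $(u^1,u^2)$, $(u^2,u^3)$, $(u^3,t)$ of length 1, and the edges $(s,u^2)$, $(u^2,t)$ of length 4. For each edge $uv$ of the graph, oriented arbitrarily, add $(u^1,v^3)$ with length 1.

Let $C$ be a cut. The paths $s\,u^1u^2\,t$ and $s\,u^2u^3\,t$ have length 6, so $C$ contains $u^2$ or both of $u^1,u^3$. The paths $s\,u^1v^3\,t$ have length 3, so $W=\{u: u^1\in C\text{ or }u^3\in C\}$ is a vertex cover. Each vertex accounts for at least one node of $C$, and each vertex of $W$ for at least two. Hence $|C|\ge h+\tau$.

Conversely, let $W$ be a minimum vertex cover, and take
$$C=\{u^1,u^3:u\in W\}\cup\{u^2:u\notin W\}.$$
No edge joins two remaining inner nodes. The only remaining $s$–$t$ paths therefore have the form $s\,u^2\,t$ and length 8. So $C$ is a cut of size $h+\tau$.

The lemma follows for large $h$ with $\xi=0.004$ and $k=\lfloor1.87h\rfloor$. □

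We also use the following consequence of Theorem 1.3 in the arXiv version of Lee (2017), obtained by orienting each undirected edge both ways.

**Fact** (Lee 2017) *Assume the UGC. For every constant $L$ there is a constant $\ell$ such that, for cut instances with unit lengths, it is NP-hard to find a cut of size at most $L$ times the minimum.*

### 4.2 Rankings with short runs

A *ranking* of a set $Z$ is a linear order of $Z$. For $B\subseteq Z$, the *run* of $B$ in a ranking is the length of the longest initial segment contained in $B$. We need rankings in which every set of $k$ elements has a short run on average. For a bound that is tight in $n$, we can use only $O(k^2)$ of them.

**Lemma 5** *Let $q=3600$. For all sufficiently large $k$ and all $M\ge qk$, one can construct, deterministically and in time polynomial in $M$, a list of $N_0$ rankings of an $M$-element set $Z$ such that:*

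- *$Mk\le N_0\le qMk$;*
- *for every $B\subseteq Z$ with $|B|\le k$, the average run of $B$ over the list is at most $8qk/M$.*

*Proof* By Theorem 1.3 of Alon (2021), for fixed even $q$ and all large $M$, one can construct in polynomial time a $q$-regular graph on $Z$ whose nontrivial eigenvalues have absolute value at most $2\sqrt q$. Let $x\cdot c$ be the $c$-th neighbor of $x$, for $c\in[q]$. Let $e(X,Y)$ count the pairs $(x,c)$ with $x\in X$ and $x\cdot c\in Y$. For $|Y|\le k\le M/q$, the expander mixing lemma (Alon and Chung 1988) gives
$$e(X,Y)\le\frac{q|X||Y|}{M}+2\sqrt{q|X||Y|}\le|X|+2\sqrt{q|X||Y|}.\tag{4.1}$$

*Two shrinking operations.* Define
$$Y_c=\{y\in Y:y\cdot c\in Y\},\qquad Y^\circ=\{x\in Z:\text{all neighbors of }x\text{ lie in }Y\}.$$
Let $|Y|\le k$. Taking $X=Y$ in (4.1) gives $\sum_c|Y_c|\le3\sqrt q\,|Y|$. Taking $X=Y^\circ$, for which $e(X,Y)=q|X|$, gives
$$|Y^\circ|\le\frac{4q}{(q-1)^2}|Y|\le\frac5q|Y|.$$
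Apply the last bound to $Y_c$. We get $|(Y_c)^\circ|\le|Y|$ for every $c$, and for uniformly random $c$,
$$\mathbb E\,|(Y_c)^\circ|\le15q^{-3/2}|Y|.\tag{4.2}$$

*The rankings.* Let $\Gamma_c(X)$ consist of all $y$ and $y\cdot c$, where $y$ ranges over the neighbors of elements of $X$. Then $|\Gamma_c(X)|\le2q|X|$, and
$$\Gamma_c(X)\subseteq Y\iff X\subseteq(Y_c)^\circ.\tag{4.3}$$
Let $r=\lceil\log_qk\rceil$. For each tuple $(x,c_1,\dots,c_r)\in Z\times[q]^r$, put
$$W_0=\{x\},\qquad W_i=\Gamma_{c_1}(\Gamma_{c_2}(\cdots\Gamma_{c_i}(\{x\})\cdots))\quad(1\le i\le r).$$
The ranking of this tuple lists $W_0$, then the new elements of $W_1,\dots,W_r$ in turn, and then the rest of $Z$. There are $N_0=Mq^r$ rankings, which is in the stated range.

*The average run.* Fix $B$ with $|B|\le k$, and choose the tuple uniformly at random. Let $B^{(0)}=B$ and $B^{(i)}=((B^{(i-1)})_{c_i})^\circ$. All these sets have at most $k$ elements, and $B^{(i)}$ depends only on $c_1,\dots,c_i$. By (4.3), $W_i\subseteq B$ if and only if $x\in B^{(i)}$. Hence (4.2) gives
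$$\Pr[W_i\subseteq B]\le\frac kM\,(15q^{-3/2})^i.$$

Let $i$ be the first index with $W_i\not\subseteq B$, and let $i=r+1$ if there is none. If $i=0$, the run is 0. If $1\le i\le r$, it is at most $|W_0|+\dots+|W_i|\le2(2q)^i$. If $i=r+1$, it is at most $k\le2(2q)^i$. In the last two cases $W_{i-1}\subseteq B$. The expected run is therefore at most
$$\sum_{i=1}^{r+1}2(2q)^i\,\frac kM\,(15q^{-3/2})^{i-1}\le\frac{4qk}{M}\sum_{i\ge0}\Big(\frac{30}{\sqrt q}\Big)^i=\frac{8qk}{M}.\qquad\square$$

### 4.3 The reduction

We are given a cut instance $H$, a large integer $k$, and rationals $\theta,\delta\in(0,1/2]$. Set
$$M=\lceil8qk/\delta\rceil,\qquad K=2M+1,\qquad\eta=1-\frac{\delta}{K\ell},\qquad\varepsilon=\theta\,\eta^{-K\ell}.$$
Bernoulli's inequality gives $\varepsilon\le\theta/(1-\delta)\le1$. Take the $N_0$ rankings of Lemma 5, so that every set of at most $k$ elements has average run at most $\delta$. Let $N$ be the least multiple of $N_0$ with
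$$\delta\theta N\ge2k+|I|+M.\tag{4.4}$$

The graph $G$ has $k$ *sources*, the inner nodes $I$, a set $Z$ of $M$ *hubs*, and $N$ *targets*. Each ranking in the list is assigned to $N/N_0$ targets. The edges have integer *costs*, as follows.

1. Copy the edges of $H$, with each source in the role of $s$ and each hub in the role of $t$. A copy of an edge of length $\lambda$ costs $K\lambda$.
2. Each hub has an edge of cost 1 to every other hub.
3. For each target $v$, the hub in position $j$ of the ranking of $v$ has an edge of cost $2j$ to $v$.
4. Each source has a *direct edge* of cost $K\ell$ to every target.

An edge of cost $c$ has probability $\varepsilon\eta^c$ if it enters a target, and $\eta^c$ otherwise. Direct edges thus have probability exactly $\theta$. Targets have no outgoing edges, so a path of total cost $c$ that ends at a target has probability $\varepsilon\eta^c$. Best paths to targets are therefore cheapest paths.

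For fixed $\delta$ and $\ell$, the construction takes time polynomial in $|I|$, $k$, $1/\theta$ and the encoding length of $\theta$.

**Lemma 6** (Completeness) *If $H$ has a cut $C$ with $|C|\le(1-\beta)k$, where $0<\beta\le1$, then $\mathrm{OPT}_P\ge N(1-(1-\theta)^{\beta k})$.*

*Proof* Seed the nodes of $C$ first, and then $k-|C|\ge\beta k$ sources. Consider a path in $G-C$ from a source to a target, other than the direct edge. Its part up to the first hub copies an $s$–$t$ path that avoids $C$, and so costs at least $K\ell$. The whole path costs strictly more.

Hence each selected source uses its direct edge to each target. These edges are heavy, contain no later seed, and are live independently. □

**Lemma 7** (Soundness) *If $|S|=k$ and $S\cap I$ is not a cut, then $\sigma_X(S)\le(1+5\delta)\theta N$.*

*Proof* Fix a target $v\notin S$, and let $\rho$ be the run of $S\cap Z$ in its ranking. Since $M>k$, there is a hub $z^*$ in position $\rho+1$, and $z^*\notin S$.

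We claim that every path $P\in\mathcal P_X(S,v)$ enters $v$ from one of the first $\rho+1$ hubs. Let $u$ be the seed at which $P$ starts. There are two other possibilities to exclude.

Suppose that $P$ enters $v$ from a source. Sources have no incoming edges, so $P$ is the direct edge $(u,v)$, of cost $K\ell$. Some short path of $H$ avoids $S\cap I$. Follow its copy from $u$ to $z^*$, and then the edge $(z^*,v)$. This path avoids $S\setminus\{u\}$ and costs at most $K(\ell-1)+2M<K\ell$, a contradiction.

Suppose that $P$ enters $v$ from a hub $z$ in position $j>\rho+1$. Replace its last edge by $(z,z^*)$ and $(z^*,v)$. The resulting walk avoids $S\setminus\{u\}$, and it is cheaper because $1+2(\rho+1)<2j$. It contains a path from $u$ to $v$ that is cheaper than $P$, again a contradiction.

The claim gives $ap_X(v,S)\le(\rho+1)\varepsilon$. The average of $\rho$ over all targets is at most $\delta$. There are $k+|I|+M$ nodes that are not targets, and at most $k$ targets are seeds. By (4.4),
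$$\sigma_X(S)\le\delta\theta N+(1+\delta)\varepsilon N\le\Big(\delta+\frac{1+\delta}{1-\delta}\Big)\theta N\le(1+5\delta)\theta N.\qquad\square$$

Since $\sigma_P\le\sigma_X$, the two lemmas have the following consequence.

**Corollary 1** *Suppose that $H$ has a cut of size at most $(1-\beta)k$. If an algorithm achieves, for $\sigma_P$ or for $\sigma_X$, a ratio greater than*
$$\alpha_0=\frac{(1+5\delta)\theta}{1-(1-\theta)^{\beta k}}$$
*on $G$, then the inner nodes in its output form a cut of size at most $k$.*

**Theorem 4** *There is a constant $c_0$ such that, unless P = NP, no polynomial-time algorithm achieves ratio $c_0/\sqrt n$ for $\sigma_P$ or for $\sigma_X$ on all sufficiently large graphs, where $k$ and $\theta$ are part of the input. By Theorem 2, the optimal polynomial-time ratio is then $\Theta(1/\sqrt n)$.*

*Proof* Apply the construction to an instance of Lemma 4, with $\theta=1/k$, $\delta=1/2$ and $\beta=1/20$. Then $M=\Theta(k)$, $|I|\le2k$ and $N_0=\Theta(k^2)$. By (4.4), $N=\Theta(k^2)$, and so $n=\Theta(k^2)$. Therefore
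$$\alpha_0\le\frac{3.5}{(1-e^{-1/20})\,k}<\frac{c_0}{\sqrt n}$$
for a suitable absolute constant $c_0$.

By Corollary 1, an algorithm with ratio $c_0/\sqrt n$ finds a cut of size at most $k$ in every yes instance. A no instance has no such cut. Whether a set is a cut can be checked by a shortest path computation, so the algorithm distinguishes the two cases. □

**Theorem 5** *Let $\theta=\theta(k)$ be rational and computable in time polynomial in $k$, with $k^{-O(1)}\le\theta\le1/2$. Fix $\xi>0$. Unless P = NP, no polynomial-time algorithm achieves any of the following ratios, for $\sigma_P$ or for $\sigma_X$, for all sufficiently large $k$:*

*(a) $21/R$;*

*(b) $(1+\xi)/R$, provided that $k\theta\to\infty$;*

*(c) $(1+\xi)/R$, provided that the UGC holds.*

*In particular, for fixed rational $\theta\le1/2$, every constant ratio above $\theta$ is NP-hard to achieve.*

*Proof* The function $\beta\mapsto1-(1-\theta)^{\beta k}$ is concave and vanishes at 0. It is therefore at least $\beta\theta R$ on $[0,1]$, and
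$$\alpha_0\le\frac{1+5\delta}{\beta R}.\tag{4.5}$$

For (a), use Lemma 4 with $\beta=1/20$ and $\delta=1/200$. Then (4.5) gives $\alpha_0<21/R$, and we conclude as in Theorem 4.

For (b), use Lemma 4 with $\beta=1/20$ and a fixed $\delta<\xi/5$. Now $(1-\theta)^{k/20}\to0$ and $\theta\le1/R$. Hence $\alpha_0<(1+\xi)/R$ for large $k$.

For (c), fix $\delta$ with $(1+5\delta)/(1-\delta)<1+\xi$, and let $\beta=1-\delta$. Take an instance from Lee's result with $L=2/\delta$. Cuts of bounded size can be found by enumeration, so we may assume that the minimum cut size $b^*$ is at least a large constant $b_0$. For each $b$ with $b_0\le b\le|I|$, build $G$ with $k=\lceil b/\delta\rceil$ and run the supposed algorithm. Return the smallest cut obtained.

When $b=b^*$, we have $b^*\le(1-\beta)k$, and (4.5) gives $\alpha_0<(1+\xi)/R$. Corollary 1 then yields a cut of size at most $k\le Lb^*$. Finding such a cut is NP-hard under the UGC.

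The last statement follows from (b), because $1/R\to\theta$ when $\theta$ is fixed. □

### 4.4 Undirected graphs with uniform probabilities

The reduction above uses directed edges and finely tuned probabilities. Neither is needed for hardness of order $\theta$. As usual, an undirected edge stands for two opposite directed edges.

**Theorem 6** *Fix rationals $p\in(0,1)$ and $\theta\in(0,p^8]$. Unless P = NP, no polynomial-time algorithm achieves ratio $\theta/p^8$ for $\sigma_P$ or for $\sigma_X$, even on undirected graphs in which every edge has probability $p$.*

*Proof* Let $j\ge1$ be the largest integer with $p^{j+7}\ge\theta$. Then $p^j<\theta/p^8$. Take an instance $(H,k)$ from the proof of Lemma 4.

*Construction.* The *core* has $k$ sources, the inner nodes $I$, and $M=k^2$ hubs. Copy the edges of $H$ without orientation, with each source in the role of $s$ and each hub in the role of $t$. Subdivide every copy of an edge of length 4 into four edges. The three new nodes are *owned* by the inner endpoint of that edge.

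For each hub $z$, add:

- a *stem*, which is a path of $j-1$ edges from $z$ to a node $z'$ (so $z'=z$ if $j=1$);
- for each source $a$, a *bypass*, which is a path of $j+6$ edges from $a$ to a new node $y_{a,z}$;
- $D$ targets, each adjacent to $z'$ and to all the nodes $y_{a,z}$.

The hub $z$ and all these new nodes form the *block* of $z$. We take $D$ to be the total number of nodes that are not targets. All edges have probability $p$, so best paths are paths with the fewest edges.

*Yes case.* Let $C$ be the cut of Lemma 4. Seed $C$ first, and then $k-|C|\ge k/20$ sources. No edge joins two nodes of $I\setminus C$, and only the nodes $u^2$ are joined to both terminals of $H$. So every path in the core from a source to a hub that avoids $C$ has at least 8 edges.

Consider a path avoiding $C$ from a source $a$ to a target $v$, and look at the first target on it.

- If that target is entered from a stem end $z'$, the path has crossed the core and the stem. It has at least $j+8$ edges.
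- Otherwise the path has traversed a whole bypass. It has at least $j+7$ edges, with equality only for the bypass of $a$ followed by the edge to $v$.

The latter path is thus the unique best one. It is heavy and contains no other seed, and these paths are edge-disjoint for distinct sources. Hence
$$\mathrm{OPT}_P\ge MD\,(1-(1-\theta)^{k/20})=(1-o(1))\,MD.$$

*No case.* Let $S$ be any set of $k$ seeds. At most $k$ inner nodes are seeds or own a seed, so some short path of $H$ avoids all of them. Thus each source is joined to each hub by a path of at most 6 edges with no seed in its interior.

Take a block without seeds, with hub $z$, and a target $v$ in it. Let $P\in\mathcal P_X(S,v)$, and consider the last time $P$ enters the block. Suppose that it enters a bypass from a source $a$. Its part from $a$ to $v$ then has at least $j+7$ edges. We can replace this part by the short route to $z$, the stem, and the edge $z'v$. The replacement has at most $j+6$ edges and meets no seed after $a$, which contradicts the optimality of $P$.

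So $P$ enters at $z$ and stays in the block. It must follow the stem and, being shortest, finish with the edge $z'v$. All paths of $\mathcal P_X(S,v)$ therefore share the same $j$ edges, and $ap_X(v,S)\le p^j$. At most $k$ blocks contain seeds, so
$$\sigma_X(S)\le D+kD+MDp^j=(p^j+o(1))\,MD.$$

Both spreads can be evaluated in polynomial time. Since $p^j<\theta/p^8$, an algorithm with ratio $\theta/p^8$ distinguishes the two cases for large $k$. □

Theorem 2 gives ratio at least $(1-1/e)\theta$ on every graph. So Theorem 6 is tight up to a factor that depends only on $p$.

## 5 Future work

Our upper and lower bounds for the PMIA algorithm differ by a factor of at most $1/(1-e^{-R})$. This is negligible for the parameters used in practice, but not when $\theta$ is large. It would also be interesting to remove the UGC from Theorem 5(c) by a direct argument.

In our hard instances, the incoming probabilities of a node can sum to much more than one. The weighted cascade model rules this out, and we leave open the approximability of the PMIA spread in that model. Finally, Theorem 4 uses a clique of hubs, and we do not know whether acyclic graphs admit a ratio asymptotically better than $1/\sqrt n$.
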